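# Minimax detection of many change-points that share a subspace, with FDR control by synthetic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Procedures that control the false discovery rate (FDR) in high-dimensional change-point detection usually measure each candidate by a norm chosen in advance. Such a test misses a jump in a generic direction of $\mathbb R^d$ unless its energy $\Delta$, the segment length times the squared jump size, reaches the order $\sqrt d$. We show that many change-points can be far easier to find than one. We study a synthetic data filter whose norm is learned from all candidates together. For independent observations, it controls the FDR in finite samples and in any dimension.

Suppose that the noise is Gaussian with unknown covariance bounded by the identity, that $K\to\infty$ jumps lie in an unknown $r$-dimensional subspace, and that the minimum spacing diverges and is comparable to the average spacing. We prove that the minimax energy for finding most of the changes is
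$$\min\{\sqrt d,\ \sqrt r+r\sqrt{d/K}\}.$$
The filter attains this rate in polynomial time without knowing $r$ or $K$. For identity covariance, $d\asymp K$, $1\ll r\ll\sqrt K$ and moderately sparse changes, we also find the exact minimax proportion of discoverable changes, $\{1-6r^2d/(K\Delta^2)\}_+$. The procedure attaining this constant uses exhaustive search and knows $K$, $r$ and $\Delta$.

## Introduction

Long multivariate sequences often contain many structural changes, and the same few mechanisms may be responsible for most of them. The minimax theory of multiple change-point (MCP) detection nevertheless treats each change separately. For a mean shift that is not sparse, the required energy grows at least like $\sqrt d$; see Enikeeva & Harchaoui [1] and Liu et al. [2]. Pilliat et al. [3] obtained the corresponding optimal conditions for multiple changes. Sparsity in a known basis lowers this cost, as in the projection method of Wang & Samworth [4].

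When changes are numerous, the FDR is a natural error criterion. Li et al. [5] controlled it by multiscale segmentation, and Chen et al. [6] by order-preserving sample splitting. Finite-sample guarantees for reported intervals were recently given by Davis & Walther [7] and, through permutation tests, by Wei et al. [8]. Sun et al. [9] introduced the synthetic data filter (SD filter), which compares the $\ell_q$-norm of each CUSUM vector with that of one synthetic null copy. Their high-dimensional guarantee is asymptotic and is restricted to $q=\infty$. They also point out that the best norm depends on unknown features of the signal.

Their filter, however, examines many candidates at once, and these candidates carry information about the right norm. This raises the question studied here: how much power can be gained by learning the norm, and how many change-points does it take?

The idea of learning from the whole sample has precedents. Blythe et al. [10] and Zhu et al. [11] estimated a common subspace before searching for changes. Yang et al. [12] and Marandon et al. [13] learned test statistics with the help of null samples while controlling the FDR. In the rank-one case, the related problem of clustering a two-component Gaussian mixture is well understood [14]. To our knowledge, the detection boundary for change-points with a shared subspace has not been determined.

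We determine it under Gaussian noise. Theorem 3.2 gives the rate for all dimensions and ranks when the minimum and average spacings are comparable. Sharing a subspace helps exactly when $r\ll\min\{d,\sqrt K\}$, and the ambient dimension disappears from the rate once $K\gtrsim rd$. Theorem 3.3 gives the exact constant when $d\asymp K$, $1\ll r\ll\sqrt K$, the covariance is the identity and the changes are moderately sparse. In that regime, the worst-case number of changes that remain hidden is asymptotically $\min\{K,6r^2d/\Delta^2\}$.

Several tools are borrowed. The validity proof applies the knockoff+ argument [15] to permuted data. The spectral analysis is related to singular subspace perturbation [16], the phase transition for spiked matrices [17] and optimally weighted principal components [18]. The lower bounds use a conditional second moment calculation, as in Perry et al. [19]. The main new steps are a reduction from growing rank to fixed rank for the decision about one location, and a least favourable sequence of levels with a matching weighted estimator.

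## A synthetic data framework with a learned norm

Let $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$ be independent. An index $\tau$ is a change-point if $\mathbf z_\tau$ and $\mathbf z_{\tau+1}$ have different laws. An interval of indices *contains* $\tau$ if it includes both $\tau$ and $\tau+1$. Fix an integer resolution $\lambda$.

**Definition 2.1 (False discovery).** *A procedure, possibly randomized, reports disjoint intervals of at most $\lambda$ indices each. A reported interval is a false discovery if it contains no change-point. The FDP is the proportion of reported intervals that are false, with $0/0=0$, and $\mathrm{FDR}=\mathrm E(\mathrm{FDP})$.*

### Generating the synthetic data

Choose an integer $\kappa$ with $2\le\kappa\le\lambda/2$. Observations whose index is divisible by $\kappa$ form the *validation sample*, and the others form the *learning sample*. The choice $\kappa=2$ is the odd–even split of [6, 9].

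Put $w=2\kappa\lfloor\lambda/(2\kappa)\rfloor$ and $u=w/\kappa$. Draw an offset uniformly from $\{0,\dots,w-1\}$. Starting after this offset, cut the time axis into cells $G_1,\dots,G_m$ of length $w$, discarding the incomplete ends.

The *contrast* of $u$ ordered vectors is $u^{-1/2}$ times the sum of their second half minus the sum of their first half. Let $\mathbf c_k$ be the contrast of the validation observations in $G_k$. Its synthetic copy $\tilde{\mathbf c}_k$ is the contrast of the same observations after a uniform random permutation, drawn independently for each cell.

### Selecting the change-points

A *learner* is any rule that uses the learning sample and the offset to produce a set of candidate cells and a matrix $A\succeq0$. For each candidate, put
$$W_k=\mathbf c_k^\top A\mathbf c_k-\tilde{\mathbf c}_k^\top A\tilde{\mathbf c}_k .$$
The filter reports the candidates with $W_k\ge T(\alpha)$, where $\min\emptyset=\infty$ and
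$$T(\alpha)=\min\Big\{t\in\{|W_k|\}_k\setminus\{0\}:\ \frac{1+\#\{k:W_k\le-t\}}{\#\{k:W_k\ge t\}\vee1}\le\alpha\Big\}.\tag{1}$$

The following learner runs in polynomial time. In its second step, synthetic data remove the unknown noise covariance. A subtraction of this kind also underlies [11].

**Algorithm 1. Spectral learner ($\kappa=2$).**

1. Let $Y$ be the $m\times d$ matrix whose rows are the contrasts of the learning observations in the cells. Put $\rho=\sqrt{md}$.
2. If $m\ge d$, form $\tilde Y$ as follows. In each cell, sum the middle $2\lfloor u/4\rfloor$ learning observations with alternating signs, and divide by the square root of their number. Let $\hat P$ project on the eigenvectors of $Y^\top Y-\tilde Y^\top\tilde Y$ with eigenvalues above $40\rho$.
3. If $m<d$, let $s_*$ be the $\lceil m/2\rceil$-th singular value of $Y$. Let $\hat P$ project on the right singular vectors whose squared singular values exceed $s_*^2+40\rho$.
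4. Return all cells as candidates, with $A=\hat P/\sqrt{\operatorname{rank}\hat P\vee1}+I_d/\sqrt d$.

## Theoretical results

### Finite-sample FDR control

**Theorem 3.1.** *For independent observations, any learner, any $n$ and $d$, and any $\alpha\in(0,1)$, the filter satisfies $\mathrm{FDR}\le\alpha$.*

The norm can therefore be chosen entirely for power.

### Power analysis

The remaining results concern changes in the mean.

**Condition 3.1 (Noise).** *$\mathbf z_i\sim N(\boldsymbol\mu_i,\Sigma)$, where $\Sigma\preceq I_d$ is unknown.*

**Condition 3.2 (Shared subspace).** *The mean sequence belongs to the class $\Theta=\Theta(K,\lambda,r,\Delta)$, where $1\le r\le d$ and $\Delta>0$, defined as follows. It has at most $2K$ change-points, and all its segments have length at least $\lambda$. Its jumps span a space of dimension at most $r$. At least $K$ of the jumps $\boldsymbol\delta$ are strong, meaning that $\lambda\|\boldsymbol\delta\|^2\ge\Delta$.*

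The subspace is arbitrary, and the jumps may be distributed in it in any way. Let TPP be the proportion of strong change-points contained in reported intervals. All parameters except $\alpha$ may depend on $n$.

We first record why a fixed norm is insufficient even when $r=1$.

**Proposition 3.1.** *Let $\Sigma=I_d$ and $\Delta=o(\sqrt d)$. Consider a fixed cell of length at most $\lambda$ whose mean changes at a fixed position from $0$ to $\sqrt{\Delta/\lambda}\,\mathbf v$. Let $\phi\in[0,1]$ be any test based on that cell alone, and let $f(\mathbf v)$ be its rejection probability minus its rejection probability under zero mean. For $\mathbf v$ uniform on the unit sphere, $\mathrm Ef(\mathbf v)^2\to0$.*

Define
$$\Delta^*=\min\big\{\sqrt d,\ \sqrt r+r\sqrt{d/K}\big\}.$$

**Theorem 3.2 (Detection boundary).** *Assume Conditions 3.1 and 3.2, $K\to\infty$, $\lambda\to\infty$ and $K\lambda/n\to\pi>0$. Fix $\epsilon>0$.*

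*(i) If $\Delta/\Delta^*\to\infty$, the filter with Algorithm 1 satisfies*
$$\inf_{\Sigma\preceq I_d}\ \inf_{\Theta}\ \Pr(\mathrm{TPP}\ge1-\epsilon)\to1 .$$

*(ii) If $\Delta/\Delta^*\to0$, $\Sigma=I_d$ and $\pi<1-\alpha$, every sequence of procedures with $\sup_\Theta\mathrm{FDR}\le\alpha$ satisfies*
$$\limsup\ \inf_\Theta\ \Pr(\mathrm{TPP}\ge\epsilon)\le\frac{\alpha}{1-\pi}<1 .$$

The bound in (ii) cannot be zero, because a procedure may ignore the data and report every cell with a small probability.

The term $\sqrt r$ is the cost of testing within a known subspace, and $r\sqrt{d/K}$ is the cost of learning it. For bounded $r$ and $K\gtrsim d$, any diverging energy suffices, in contrast to Proposition 3.1. Counting parameters would suggest that a shared subspace helps whenever $K\gg r$. The theorem shows that $K\gg r^2$ is needed.

### The exact proportion of discoverable changes

**Condition 3.3 (Proportional regime).** *$\Sigma=I_d$ and $K,\lambda,r\to\infty$, with*
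$$d\asymp K,\qquad r=o(\sqrt K),\qquad \frac{K\lambda}{n}\to0,\qquad \log\frac n{K\lambda}=o(r),\qquad \frac{6r^2d}{K\Delta^2}\to h\in(0,\infty).$$

Here $\Delta\asymp r=o(\sqrt d)$, so Proposition 3.1 applies. The requirement $K\lambda/n\to0$ prevents a procedure from gaining power by spending its FDR allowance on guesses.

**Theorem 3.3 (Exact minimax power).** *Assume Conditions 3.1–3.3.*

*(i) There are choices of $\kappa$ and of the learner, depending on $(n,d,K,\lambda,r,\Delta)$, such that the filter satisfies, for every $\epsilon>0$,*
$$\inf_\Theta\Pr\{\mathrm{TPP}\ge(1-h)_+-\epsilon\}\to1 .$$

*(ii) Every sequence of procedures with $\sup_\Theta\mathrm{FDR}\le\alpha$ satisfies, for every $\epsilon>0$,*
$$\limsup\ \inf_\Theta\Pr\{\mathrm{TPP}\ge(1-h)_++\epsilon\}\le\alpha .$$

The procedure in (i) is valid for all independent data by Theorem 3.1. Its competitors in (ii) need only be valid on $\Theta$, and they may use the whole sample freely. In this regime, distribution-free FDR control therefore does not reduce the proportion that can be found with high probability.

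The constant $6$ reflects the order of the observations. Adjacent jump estimates share a segment, so their noise covariance has rows $(-1,2,-1)$, of squared norm $6$.

## Conclusions

The choice of norm in the SD filter can be made by the candidates themselves, with finite-sample FDR control. When Gaussian mean changes share a subspace, Theorems 3.2 and 3.3 quantify the best possible gain in their respective regimes.

The power results concern the proportion of changes found at resolution $\lambda$, and do not assert that every change is recovered. We do not know whether the constant $6$ can be attained in polynomial time, or whether it persists when $d/K$ tends to zero or infinity. No numerical experiments are reported.

## Appendix: Proofs

We argue along arbitrary sequences of parameters, passing to subsequences when convenient. This gives the stated uniformity. The norm $\|\cdot\|$ is Euclidean or spectral, and the positive constants $c,C$ may change from line to line. Besides Gaussian concentration and the Sudakov–Fernique inequality [20], we use three standard facts.

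- **(F1)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [21].
- **(F2)** For standard Gaussian $g$ and $Q\succeq0$, we have $|g^\top Qg-\operatorname{tr}Q|\le2\|Q\|_F\sqrt t+2\|Q\|t$ with probability at least $1-2e^{-t}$ [22].
- **(F3)** If $U$ is uniform among $a\times b$ matrices with orthonormal columns, then $\mathrm Ee^{\langle H,U\rangle}\le\exp[\|H\|_F^2/\{2(a-b+1)\}]$. This follows from the case $b=1$ by conditioning on successive columns.

### Proof of Theorem 3.1

Condition on the learning sample and the offset. The $W_k$ are then independent. In a cell without a change, the validation vector $Z$ and its permutation $\sigma$ satisfy $(Z_\sigma,\sigma^{-1})\overset d=(Z,\sigma)$. Hence $(Z,Z_\sigma)$ is an exchangeable pair, and $W_k$ is symmetric.

Given all the $|W_k|$ and the non-null signs, the nonzero null signs are therefore independent fair coins. Under this property, the threshold (1) controls the FDR at level $\alpha$ [15]. ∎

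### Proof of Proposition 3.1

Let $L_{\mathbf v}$ be the likelihood ratio against zero mean. Then $\mathrm E_0L_{\mathbf v}L_{\mathbf v'}=\exp(\Delta'\mathbf v^\top\mathbf v')$ for some $\Delta'\le\Delta$. Since $|f|\le1$, the Cauchy–Schwarz inequality gives
$$\mathrm Ef^2=\mathrm E_0\big[\phi\,\mathrm E_{\mathbf v}\{f(\mathbf v)(L_{\mathbf v}-1)\}\big]\le\big(\mathrm E|e^{\Delta'\mathbf v^\top\mathbf v'}-1|\big)^{1/2},$$
where $\mathbf v'$ is an independent copy of $\mathbf v$. The right side tends to zero by (F3). ∎

### The validation step

Under Condition 3.2, each cell contains at most one change-point. Let $j$ be the smaller of the numbers of validation observations on its two sides, with $j=0$ if there is no change. The mean of $\mathbf c_k$ is then $\boldsymbol\nu_k=j\boldsymbol\delta/\sqrt u$. Because the offset is random, each change-point satisfies
$$\Pr(\text{distance to a cell boundary}\le xw)\le2x+O(1/w).\tag{2}$$
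Put $e_k=\boldsymbol\nu_k^\top A\boldsymbol\nu_k$.

**Lemma A.1.** *Assume Conditions 3.1 and 3.2, with $K,\lambda\to\infty$ and $\kappa$ fixed. Suppose that, with probability tending to one, there are $O(K)$ candidates and $\|A\|_F\le2$. Let $t\to\infty$, let $\mathcal G$ be the set of candidates with $e_k\ge4t$, and fix $\epsilon>0$. On the event $|\mathcal G|\ge\epsilon K$, the filter reports all but $o_P(K)$ cells of $\mathcal G$.*

*Proof.* By (2), only $o_P(K)$ cells have $1\le j\le\sqrt u$. Consider any other candidate, and condition on the learning sample and the offset.

Given the permutation, $\tilde{\mathbf c}_k\sim N(\zeta\boldsymbol\nu_k,\Sigma)$. Here $\zeta$ is the average of $j$ signs drawn without replacement from a balanced urn, and $\zeta=0$ if $j=0$. Thus $|\zeta|\le1$ and $\mathrm E\zeta^2\le u^{-1/2}$.

The two quadratic forms in $W_k$ have conditional means $\operatorname{tr}(A\Sigma)+e_k$ and $\operatorname{tr}(A\Sigma)+\zeta^2e_k$. Each has conditional variance at most $8+8e_k$. Markov's and Chebyshev's inequalities give
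$$\Pr(W_k\le e_k/2-t)\le4u^{-1/2}+\frac{C(1+e_k)}{(e_k+t)^2}\le4u^{-1/2}+\frac Ct .$$
Hence only $o_P(K)$ candidates have $W_k\le-t$, while all but $o_P(K)$ cells of $\mathcal G$ have $W_k\ge t$. On $\{|\mathcal G|\ge\epsilon K\}$, the ratio in (1) at $t$ tends to zero in probability. Whenever it is at most $\alpha$, every candidate with $W_k\ge t$ is reported. ∎

### Proof of Theorem 3.2(i)

Condition on the offset. Write $Y=M+N$ and $\tilde Y=\tilde M+\tilde N$, where each noise matrix has independent $N(0,\Sigma)$ rows. Let $\Pi$ and $\Pi'$ project on the column and row spaces of $M$. The leverages $l_k=\Pi_{kk}$ sum to at most $r$.

**Lemma A.2.** *If $m,d,\lambda\to\infty$ and $r=o(m)$, then with probability tending to one, $\operatorname{rank}\hat P\le r$ and every row of $M$ satisfies*
$$\|M_k\|^2\ge C\rho\,l_k\ \Longrightarrow\ \|\hat PM_k\|^2\ge c\min\{1,\sqrt{m/d}\}\,\|M_k\|^2 .$$

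*Proof.* Put $v=M_k$, and let $y$ be the $k$-th column of $\Pi$. Then $v=M^\top y$ and $\|y\|^2=l_k$. The bounds on noise matrices below hold with probability tending to one.

*Case $m\ge d$.* A row of $\tilde M$ is nonzero only if the change lies among the middle observations of its cell. That row is then $O(1/u)$ times the corresponding row of $M$. Thus $\|\tilde Mx\|\le\|Mx\|/2$ for all $x$.

By (F1), both $N^\top N$ and $\tilde N^\top\tilde N$ lie within $8\rho$ of $m\Sigma$. Also $\|\Pi N\|\le3\sqrt d$, and the same bound holds for $\tilde N$ projected on the column space of $\tilde M$.

On the kernel of $M$, the form $Y^\top Y-\tilde Y^\top\tilde Y$ is at most $16\rho$. Hence $\operatorname{rank}\hat P\le r$. For a unit vector $x$ with $\hat Px=0$,
$$40\rho\ge\|Yx\|^2-\|\tilde Yx\|^2\ge\tfrac34\|Mx\|^2-9\sqrt d\,\|Mx\|-16\rho .$$
Since $d\le\rho$, this gives $\|M(I-\hat P)\|\le C\sqrt\rho$. Therefore $\|(I-\hat P)v\|\le C\sqrt{\rho l_k}\le\|v\|/2$ when the constant in the hypothesis is large enough.

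*Case $m<d$.* Apply (F2) with $t=3m$ on a $1/4$-net of the unit sphere of size $9^m$. This gives $\|NN^\top-(\operatorname{tr}\Sigma)I\|\le20\rho$. By (F1), $\|N\Pi'\|\le3\sqrt m$ and $\|N\|\le3\sqrt d$.

Singular value interlacing yields $|s_*^2-\operatorname{tr}\Sigma|\le20\rho$, and then $\operatorname{rank}\hat P\le r$. Let $\hat Q$ project on the matching left singular vectors. For a unit vector $x$ with $\hat Qx=0$,
$$\operatorname{tr}\Sigma+60\rho\ge\|Y^\top x\|^2\ge\|M^\top x\|^2-6\sqrt m\,\|M^\top x\|+\operatorname{tr}\Sigma-20\rho .$$
Hence $\|(I-\hat Q)M\|\le C\sqrt\rho$. Using $Y\hat P=\hat QY$, we obtain
$$y^\top Y\hat Pv=\|v\|^2-y^\top(I-\hat Q)Mv+y^\top\hat QNv\ge\|v\|^2-C\sqrt{\rho l_k}\,\|v\|\ge\|v\|^2/2 .$$
On the other hand, $\|Y^\top y\|\le\|v\|+3\sqrt{dl_k}\le C(d/m)^{1/4}\|v\|$. The Cauchy–Schwarz inequality gives $\|\hat Pv\|\ge c(m/d)^{1/4}\|v\|$. ∎

We now prove the theorem. Here $m\asymp K$ and $\|A\|_F\le2$. Choose $x\to0$ so slowly that $x\lambda\to\infty$ and $x^3\Delta/\Delta^*\to\infty$.

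By (2) and $\sum l_k\le r$, all but $o_P(K)$ strong changes are at least $xw$ from the cell boundaries and have $l_k\le r/(xm)$. These changes satisfy
$$\|M_k\|^2\ge cx^2\Delta,\qquad e_k\ge cx^2\lambda\,\boldsymbol\delta^\top A\boldsymbol\delta .$$

If $\Delta^*\asymp\sqrt d$, the identity part of $A$ gives $e_k\ge cx^2\Delta/\sqrt d\to\infty$.

Otherwise we may assume $\Delta^*=o(\sqrt d)$. Then $d\to\infty$, $r=o(\sqrt K)$ and $\Delta^*=\sqrt r+r\sqrt{d/K}$. Since $\rho l_k\le C\Delta^*/x=o(\|M_k\|^2)$, Lemma A.2 applies and gives
$$e_k\ge cx^2\Delta\,\frac{\min\{1,\sqrt{m/d}\}}{\sqrt r}\ge\frac{cx^2\Delta}{\Delta^*}\to\infty .$$
In both cases, Lemma A.1 completes the proof. ∎

### A spectral lemma with a sharp constant

**Lemma A.3.** *Let $m\asymp d\to\infty$, $1\le r=o(d)$ and $a\asymp1$, and fix $\eta>0$. Let $Y=M+\Gamma^{1/2}N$, where $N$ is an $m\times d$ standard Gaussian matrix, $0\preceq\Gamma\preceq4I$ and $\operatorname{rank}M\le r$. Suppose that*
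$$\operatorname{tr}\Gamma^2\le(1-\eta)a^2d,\qquad(1+\eta)adr\le\|M\|_F^2\le Cdr .$$
*Let $P$ project on the $r$ leading right singular vectors of $X=(aI+\Gamma)^{-1/2}Y$. There is a nonrandom set $S'$ of rows such that*
$$\sum_{k\in S'}\|M_k\|^2\ge cdr,\qquad\max_{k\in S'}\Pr\big(\|PM_k\|^2<c\|M_k\|^2\big)\to0 .$$
*The constant $c$ depends only on $\eta$ and the constants in the hypotheses.*

*Proof.* In Steps 1–3, rotate the rows so that $\Gamma=\operatorname{diag}(\gamma_i)$. Put $\omega_i=\gamma_i/(a+\gamma_i)\le1-c$ and $D=\operatorname{diag}(\omega_i)$. The noise in $X$ is $N_0=D^{1/2}N$. Define
$$\varphi(t)=\frac dt+\sum_i\frac{\omega_i}{1-t\omega_i},\qquad z=\varphi(1)=d+\frac{\operatorname{tr}\Gamma}a\asymp d .$$
The function $\varphi$ is convex on $(0,1/\max\omega_i)$, and $\varphi'(1)=-d+\operatorname{tr}\Gamma^2/a^2\le-\eta d$.

*Step 1: the noise level.* Let $g$ and $g'$ be independent standard Gaussian vectors. For unit vectors $v$, the process $y^\top Nv$ has smaller increment variances than $g^\top y+\|y\|\,g'^\top v$. Take $y=D^{1/2}x$ with $\|x\|=1$. By Cauchy–Schwarz, the second process is at most
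$$\{g^\top D(I-tD)^{-1}g+\|g'\|^2/t\}^{1/2}.$$
The Sudakov–Fernique inequality gives $\mathrm E\|N_0\|\le\sqrt{\varphi(t)}$.

Since $\varphi''\le Cd$ near $1$, a fixed $t$ slightly above $1$ has $\varphi(t)\le z-cd$. Gaussian concentration then yields, for some constant $c_1>0$,
$$\Pr\{\|N_0\|^2\le(1-c_1)z\}\to1.\tag{3}$$

*Step 2: the resolvent.* Rotate the columns so that $M$ is supported on the first $r$ of them, and write $X=[X_1,X_2]$. The rows of $X_2$ are $\sqrt{\omega_i}\,g_i$, with $g_i$ standard Gaussian, and $X_2$ is independent of $X_1$. When $\|X_2\|^2\le(1-c_1)z$, define
$$R=(I-X_2X_2^\top/z)^{-1},\qquad t=\operatorname{tr}(zI-X_2^\top X_2)^{-1},\qquad t_i=g_i^\top(zI-X_{2,-i}^\top X_{2,-i})^{-1}g_i,$$
where $X_{2,-i}$ omits row $i$. The last two inverses have norm $O(1/d)$ and differ by a matrix of rank at most one. By (3) and (F2), the event
$$\mathcal E=\big\{\|X_2\|^2\le(1-c_1)z,\ \max_i|t_i-t|\le d^{-1/3}\big\}$$
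has probability tending to one.

The Schur complement formula gives $R_{ii}=1/(1-\omega_it_i)$. Comparing traces,
$$zt-(d-r)=\operatorname{tr}R-m=\sum_i\frac{\omega_it_i}{1-\omega_it_i}.$$
On $\mathcal E$ we have $t\ge(d-r)/z\ge c$. If $t\le1$, division by $t$ and convexity give
$$z=\varphi(t)+o(d)\ge z+\eta d(1-t)-o(d).$$
Hence $t\ge1-o(1)$ uniformly on $\mathcal E$, and so $R_{ii}\ge\{1-o(1)\}(a+\gamma_i)/a$.

The event $\mathcal E$ is invariant under sign changes of the rows of $X_2$. The off-diagonal entries of $\mathrm E(R1_{\mathcal E})$ therefore vanish, and
$$\mathrm E(R1_{\mathcal E})\succeq\{1-o(1)\}(aI+\Gamma)/a.$$
For $F=X_1^\top RX_1-zI_r$, independence now gives
$$\mathrm E(1_{\mathcal E}\operatorname{tr}F)\ge\{1-o(1)\}\frac{\|M\|_F^2+r\operatorname{tr}\Gamma}a-zr\ge\frac{\eta dr}2.\tag{4}$$

*Step 3: the captured energy.* Let $f_i$ be the eigenvalues of $F$ and $s_i$ the singular values of $X$, both in decreasing order. We claim that on $\mathcal E$, $s_i^2-z\ge cf_i$ whenever $f_i>0$.

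For a unit vector $v\in\mathbb R^r$, set $x=(v,\ (zI-X_2^\top X_2)^{-1}X_2^\top X_1v)$. Direct calculation and $R\succeq I$ give
$$x^\top(X^\top X-zI)x=v^\top Fv,\qquad\|x\|^2\le1+C(z+v^\top Fv)/z .$$
Let $v$ range over the span of the first $i$ eigenvectors of $F$. The Courant–Fischer theorem gives $s_i^2-z\ge c\min\{f_i,z\}$. Also $\|R\|\le1/c_1$, so $s_i^2\ge c_1(f_i+z)$. The first bound proves the claim for $f_i\le2z/c_1$, and the second proves it otherwise.

Let $P_0$ project on the right singular vectors with $s_i^2>z$. On $\mathcal E$ its rank is at most $r$, because $s_{r+1}\le\|X_2\|$. If also $\|N_0\|^2\le z$, then
$$\|XP_0\|_F\le a^{-1/2}\|MP_0\|_F+(z\operatorname{rank}P_0)^{1/2}.$$
Consequently,
$$c\operatorname{tr}F\le\sum_i(s_i^2-z)_+=\|XP_0\|_F^2-z\operatorname{rank}P_0\le C\sqrt{dr}\,\|MP_0\|_F .$$
The second moment of $1_{\mathcal E}\operatorname{tr}F$ is $O(d^2r^2)$, so restricting to the event in (3) changes (4) by $o(dr)$. Taking expectations and applying Jensen's inequality gives
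$$\mathrm E\|MP_0\|_F^2\ge cdr.\tag{5}$$
This conclusion does not depend on the rotations.

*Step 4: individual rows.* Let $\chi$ equal $0$ on $[0,\sqrt{(1-c_1)z}]$, equal $1$ on $[\sqrt z,\infty)$, and be linear in between. Put $\Phi=\chi\{(X^\top X)^{1/2}\}$. Then $\|P_0v\|\le\|\Phi v\|\le\|v\|$ always, and $\|\Phi v\|\le\|Pv\|$ on $\mathcal E$.

For symmetric matrices $H,H'$ with eigenpairs $(a_i,x_i)$ and $(b_j,y_j)$,
$$\|f(H)-f(H')\|_F^2=\sum_{i,j}\{f(a_i)-f(b_j)\}^2\langle x_i,y_j\rangle^2 .$$
Apply this identity to the symmetric dilation of $X$, with $f=\chi(|\cdot|)$. It shows that $\Phi$ is a $C/\sqrt d$-Lipschitz function of $N$ in Frobenius norm. Hence $\operatorname{Var}\|\Phi v\|\le C\|v\|^2/d$.

Take $S'=\{k:\mathrm E\|\Phi M_k\|^2\ge c_2\|M_k\|^2\}$. For small $c_2$, (5) and $\|M\|_F^2\le Cdr$ give the first assertion. Chebyshev's inequality gives the second. ∎

### Proof of Theorem 3.3(i)

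There is nothing to prove if $h\ge1$. Otherwise fix $\epsilon>0$ with $h+5\epsilon<1$, and take $\kappa$ large and fixed. Within the learning sample, reserve the indices congruent to $1$ modulo $\kappa$ for *selection*, and use the rest for *training*.

*A library of projections.* Put $g=\kappa\lfloor\lambda/\kappa^2\rfloor$. A *window* is an interval of length $(\kappa-1)g$ that begins just after a multiple of $g$. Every segment includes a window. All windows have the same number $\lambda'$ of training observations, and
$$\lambda'/\lambda\to(1-1/\kappa)(1-2/\kappa).$$

A *design* consists of at most $2K+1$ disjoint windows and a set $S$ of at least $r$ pairs that are consecutive among them. By Condition 3.3, the number of designs is at most
$$\exp[CK\log\{n/(K\lambda)\}]=e^{o(Kr)}.$$

For each pair in $S$, form $\sqrt{\lambda'}$ times the difference of the two training means. Stack these rows as $Y=M+\Gamma^{1/2}N$. The known matrix $\Gamma$ has diagonal entries $2$, entries $-1$ for pairs that share a window, and zeros elsewhere. Thus
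$$\Gamma\preceq4I,\qquad\operatorname{tr}\Gamma^2\le6|S|.$$
Assign to the design the projection $P$ defined in Lemma A.3, with $a=(1+1/\kappa)\sqrt{6|S|/d}$.

*A bounded number of designs suffices.* Fix one window in each true segment. Each set $S$ of at least $r$ change-points then defines a design with rows $M_k=\sqrt{\lambda'}\boldsymbol\delta_k$. Say that a design *captures* a change if $\lambda\|P\boldsymbol\delta_k\|^2\ge c_0r$, where $c_0$ is a small constant.

First consider the strong changes with $\|M_k\|^2>C_1r$. If there are fewer than $\epsilon K$, ignore them. Otherwise use them as $S$. Since $\|X(I-P)\|\le\|N_0\|$, we have, with probability tending to one,
$$\|M(I-P)\|_F^2\le4r(a+4)\|N_0\|^2\le Cdr .$$
For large $C_1$, this design captures all but $\epsilon K$ of these changes.

Now let $S$ consist of the other strong changes. As long as $|S|\ge(h+\epsilon)K$,
$$\Big(\frac{\|M\|_F^2}{adr}\Big)^2\ge\frac{(\lambda'/\lambda)^2}{(1+1/\kappa)^2}\cdot\frac{|S|\Delta^2}{6r^2d}\ge\frac{(\lambda'/\lambda)^2}{(1+1/\kappa)^2}\cdot\frac{h+\epsilon}{h+o(1)} .$$
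For large $\kappa$, the limit of the right side exceeds $1$. The other hypotheses of Lemma A.3 also hold. The lemma supplies a nonrandom subset of at least $cd/C_1\ge c'K$ changes, each captured with probability tending to one uniformly. Remove this subset from $S$ and repeat.

The process ends after a bounded number of rounds. Thus, for some constant $J$, at most $J$ designs together capture all but $(h+2\epsilon)K+o_P(K)$ strong changes. The constants $J$ and $c_0$ do not depend on the mean sequence.

*Finding useful designs.* Let $\mathbf c'_k$ be the contrast of the selection observations in $G_k$, with mean $\boldsymbol\nu'_k$. A design *flags* the cell if
$$\|P\mathbf c'_k\|^2\ge(1+b)r .$$
Choose the constant $b>0$ so that a captured change at distance at least $\epsilon^2w$ from the cell boundaries has $\|P\boldsymbol\nu'_k\|^2\ge2br$. Its cell is then flagged with probability tending to one.

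Call a flag *spurious* if $\|P\boldsymbol\nu'_k\|^2<br/2$. Given the training data and the offset, a fixed design flags cells independently. By the noncentral chi-square tail bound, each cell is spuriously flagged with probability at most $e^{-cr}$. For any fixed $x>0$, the probability that some design has at least $xK$ spurious flags is therefore at most
$$e^{o(Kr)}\binom m{\lceil xK\rceil}e^{-cxKr}\to0.\tag{6}$$

The learner repeatedly adds any design that flags at least $\epsilon K/J$ previously unflagged cells, and stops when there is none. It returns the flagged cells as candidates. Its matrix $A$ is the sum of the chosen projections, scaled to have Frobenius norm one.

By (6), with probability tending to one, each round adds at least $\epsilon K/(2J)$ cells that contain changes. There are then at most $4J/\epsilon$ rounds, $O(K)$ candidates and $o_P(K)$ spurious flags.

A nonspurious flag gives $\boldsymbol\nu_k'^\top A\boldsymbol\nu_k'\ge c\sqrt r$. The counts $j$ for the selection and validation observations of a cell differ by at most one. By (2), all but $o_P(K)$ candidates therefore have $e_k\ge c\sqrt r\to\infty$.

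*Counting the losses.* At termination, the $J$ designs constructed above flag at most $\epsilon K$ cells outside the candidate set. By (2), with probability at least $1-5\epsilon$, at most $\epsilon K$ changes are within $\epsilon^2w$ of a boundary. On this event, Lemma A.1 shows that at most $(h+4\epsilon)K+o_P(K)$ strong changes are missed. Hence
$$\liminf\ \inf_\Theta\Pr(\mathrm{TPP}\ge1-h-5\epsilon)\ge1-5\epsilon .$$
A diagonal choice with $\epsilon\to0$ sufficiently slowly completes the proof. ∎

### A prior for the lower bounds

Fix an integer $L\ge1$. Let $\Omega$ be the $L\times L$ tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. After an initial stretch of length $\lambda$, fill the available time with $B$ blocks, each made of $L+1$ stretches of length $\lambda$. Draw independently:

- a uniform $d\times r$ matrix $U$ with orthonormal columns;
- labels $\xi_b\sim\mathrm{Bernoulli}(p)$ for $b\le B$;
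- $L\times r$ matrices $F_b$ with independent $N(0,\beta\Omega)$ columns.

The first $L$ stretches of block $b$ have means given by the rows of $\lambda^{-1/2}\xi_bF_bU^\top$. The mean is zero everywhere else.

An active block, one with $\xi_b=1$, has $L+1$ change-points almost surely. Its $L-1$ interior jumps have energies distributed as $6\beta\chi_r^2$. Its two outer jumps have energies distributed as $2\beta\chi^2_r$. The rescaled stretch averages are sufficient statistics, and in block $b$ they equal $\xi_bF_bU^\top$ plus standard Gaussian noise.

**Lemma A.4.** *Suppose that $pB\to\infty$ and that one of the following holds:*

*(a) $r\beta^2\to0$;*

*(b) $\beta r=o(\sqrt{d-r})$ and $pB\beta^2\operatorname{tr}\Omega^2\le(1-\eta)(d-r)$ for a fixed $\eta>0$.*

*Then the total variation distance between the laws of the whole sample given $\xi_1=0$ and given $\xi_1=1$ tends to zero.*

*Proof.* Under (a), reveal $U$. Only block 1 then matters, and its Kullback–Leibler divergence is at most $r\beta^2\operatorname{tr}\Omega^2/4\to0$.

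Under (b), condition on $F_1$ and on the other labels. Outside an event of vanishing probability, $\|F_1\|_F^2=o(\sqrt{d-r})$, and the number of other active blocks is $B'=\{1+o(1)\}pB$.

*Reduction to bounded rank.* Put $s=L\wedge r$. Choose an orthogonal matrix $O$ such that $F_1O=[F,0]$, where $F$ has $s$ columns. Replacing $U$ by $UO$ and each other $F_b$ by $F_bO$ preserves their joint law. We may therefore assume $F_1=[F,0]$.

Write $U=[U_1,U_2]$ accordingly, and reveal $U_2$. Given $U_2$, the projections of the data on its range have the same law under both hypotheses and are independent of the remaining projections. Discard them.

In the remaining space, $U_1$ is uniform of size $(d-r+s)\times s$. Block 1 has mean $\xi_1FU_1^\top$. Diagonalize $\Omega$, with eigenvalues $\theta_1,\dots,\theta_L$, and regroup the other active blocks by eigenvector. Their means become $X_jU_1^\top$ for $j\le L$, where $X_j$ is $B'\times s$ with independent $N(0,\beta\theta_j)$ entries.

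*The second moment.* Condition each $X_j$ on
$$\|X_j\|^2\le(1+B'^{-1/4})B'\beta\theta_j .$$
By (F1), this changes both laws by $o(1)$ in total variation. Let $\Lambda_0$ and $\Lambda_1$ be the resulting likelihood ratios against pure noise. With $X'_j$ and $U'_1$ denoting independent copies, put
$$\Xi=\sum_jX_j^\top X_j',\qquad V=U_1^\top U_1'.$$
The likelihood ratios of two Gaussian shifts have inner product equal to the exponential of the inner product of the shifts. Hence
$$\mathrm E_0(\Lambda_1-\Lambda_0)^2=\mathrm E\big[e^{\langle\Xi,V\rangle}\big(e^{\langle F^\top F,V\rangle}-1\big)\big].\tag{7}$$

Each $X_j'$ remains invariant under left rotations. Applying (F3) to its polar factor and to $U_1'$ gives, for every $s\times s$ matrix $H$,
$$\mathrm Ee^{\langle H,\Xi\rangle}\le e^{\sigma^2\|H\|_F^2/2},\qquad\mathrm Ee^{\langle H,V\rangle}\le e^{\|H\|_F^2/\{2(d-r)\}}.$$
Here $\sigma^2=\{1+o(1)\}B'\beta^2\operatorname{tr}\Omega^2\le(1-\eta/2)(d-r)$.

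Let $Z$ be an independent $s\times s$ standard Gaussian matrix. For a fixed $t>1$ close enough to $1$,
$$\mathrm Ee^{t\langle\Xi,V\rangle}\le\mathrm Ee^{t^2\|\Xi\|_F^2/\{2(d-r)\}}=\mathrm Ee^{t\langle Z,\Xi\rangle/\sqrt{d-r}}\le\Big(1-\frac{t^2\sigma^2}{d-r}\Big)^{-s^2/2}\le C .$$
The variable $\langle F^\top F,V\rangle$ is sub-Gaussian with variance proxy at most $\|F\|_F^4/(d-r)\to0$. The second factor in (7) therefore tends to zero in every fixed moment. Hölder's inequality shows that (7) tends to zero, which proves the lemma. ∎

We use the lemma as follows. Given the data and the procedure's randomization, let $\hat p_b$ be the posterior probability that $\xi_b=1$. Since $\mathrm E|\hat p_b-p|$ equals $2p(1-p)$ times the distance in Lemma A.4, it is $o(p)$.

Let $R$ be the number of reported intervals, and let $H$ be the number that contain a change-point of an active block. Each interval contains at most one potential change-point, and each block has $L+1$ of them. If $pB=O(K)$, it follows that
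$$\mathrm E(H\mid\text{data, randomization})\le pR+Z_0,\qquad Z_0=(L+1)\sum_b|\hat p_b-p|,\qquad\mathrm EZ_0=o(K).\tag{8}$$

### Proof of Theorem 3.2(ii)

Take $L=1$ and $2pB=(1+\eta)K$ for a small fixed $\eta>0$. Then $p\to(1+\eta)\pi$. Choose $\beta$ with $\Delta\ll\beta r\ll\Delta^*$.

Each jump is strong with probability tending to one, so the prior gives $\Theta$ probability tending to one. The FDR under the prior is therefore at most $\alpha+o(1)$.

If $\beta r=o(\sqrt r)$, Lemma A.4(a) applies. Otherwise we may assume $\beta r\gtrsim\sqrt r$. Then $\beta r\ll\Delta^*$ implies $\beta r=o(\sqrt d)$, $r=o(d)$ and $K\beta^2=o(d)$, so Lemma A.4(b) applies.

All true discoveries are counted by $H$. By (8),
$$\alpha+o(1)\ge\mathrm E\big[(1-H/R)1\{R\ge\epsilon K\}\big]\ge(1-p)\Pr(R\ge\epsilon K)-o(1).$$
On $\Theta$, the event $\mathrm{TPP}\ge\epsilon$ requires $R\ge\epsilon K$. The infimum over $\Theta$ is at most the prior average up to $o(1)$. Letting $\eta\downarrow0$ proves the claim. ∎

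### Proof of Theorem 3.3(ii)

We may assume $h_1=(h\wedge1)-\epsilon/2>0$. Begin the sequence with $\lceil(1-h_1)K\rceil$ fixed strong changes in the first coordinate, spaced $\lambda$ apart. On the remaining time axis, use the prior above in the other $d-1$ coordinates, with rank $r-1$ and
$$pB(L-1)=(1+\eta)h_1K,\qquad\beta=(1+\eta)\frac{\Delta}{6r}.$$
Take $L$ large and $\eta>0$ small, both fixed.

Since $r\to\infty$, each interior jump is strong with probability tending to one. The prior therefore gives $\Theta$ probability tending to one. Moreover, $p\asymp K\lambda/n\to0$ and $\beta r=o(\sqrt d)$. Since $\operatorname{tr}\Omega^2\le6L$,
$$\limsup\frac{pB\beta^2\operatorname{tr}\Omega^2}{d-r}\le(1+\eta)^3\,\frac L{L-1}\cdot\frac{h_1}h<1 .$$
Lemma A.4(b) thus applies.

Fix $C>2$. By (8), $\mathrm E[H1\{R\le CK\}]=o(K)$. On $\{R\le CK\}$ we consequently have
$$\mathrm{TPP}\le1-h_1+o_P(1)=(1-h)_++\epsilon/2+o_P(1).$$
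On $\{R>CK\}$, the FDP is at least $1-2/C$ whenever the mean sequence lies in $\Theta$. This event therefore has prior probability at most $\alpha/(1-2/C)+o(1)$. Letting $C\to\infty$ completes the proof. ∎
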